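# A Short Convergence Proof for a Corrector-Predictor Arc-search Algorithm for $P_*(\kappa)$-LCP in a Wide Neighborhood of the Central Path

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the $O((1+\kappa)\sqrt nL)$ iteration bound of Kheirfam and Chitsaz for their corrector-predictor arc-search method for $P_*(\kappa)$-linear complementarity problems. The method starts in the wide neighborhood of Ai and Zhang, with parameters $0<\alpha<1$ and $0<\tau\le\frac14$. We describe this neighborhood by one homogeneous Lipschitz function and treat both steps with one estimate for the arc. The proof holds in every dimension and gives a slightly better contraction factor than the original one. The printed step-size rules need two corrections: the inner neighborhood is required only at the end of the corrector step, and the predictor takes the admissible point with the least gap. An example shows that the stated contraction fails for the rules as printed.

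***Keywords**: Linear complementarity problem, Interior point method, Corrector-predictor algorithm, Arc search, Wide neighborhood.*

## 1. Introduction

Predictor-corrector interior point methods (IPMs) alternate between reducing the duality gap and restoring centrality. The method of Mizuno, Todd and Ye [8] does this in small neighborhoods of the central path. Miao [7] carried it over to $P_*(\kappa)$-linear complementarity problems ($P_*(\kappa)$-LCPs), with $O((1+\kappa)\sqrt nL)$ iterations. Corrector-predictor methods [2, 5] reverse the order of the steps and need no knowledge of $\kappa$. Ai and Zhang [1] obtained an $O(\sqrt nL)$ bound for monotone LCPs in a wide neighborhood, and Potra [9] extended their approach to sufficient LCPs. Recently, Ma, Végh and Vladu [6] gave a simple analysis of a Newton method in a small neighborhood, and also improved the dependence on $\kappa$. Their results concern a different algorithm from the one studied here.

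Arc-search methods, due to Y. Yang [11], follow an ellipse fitted to the central path. X. Yang, Zhang and Liu [10] combined this idea with the neighborhood of [1] for linear optimization. Kheirfam and Chitsaz [3] then proposed a corrector-predictor arc-search method for $P_*(\kappa)$-LCP. Their main result [3, Theorem 1] states that the iterates stay in the wide neighborhood and that the normalized gaps satisfy

$$\mu_{k+1}\le\Big(1-\frac{445}{906}\cdot\frac{\tau\sqrt{\alpha(1-\alpha)}}{(1+2\kappa)\sqrt n}\Big)\mu_k. \tag{1}$$

The only earlier proof that we know of is theirs. It uses eight lemmas, three of them quoted from [2, 10], and assumes $n\ge3$. It estimates the two arcs separately, and it balances the distance to the central path against two-sided bounds on the gap.

Here, we prove (1) for all $n\ge1$, $0<\alpha<1$ and $0<\tau\le\frac14$, with the larger constant $63/128$ in place of $445/906$. The directions, the arcs and both neighborhoods are those of [3]. The step-size rules are corrected as explained in Section 3. Some correction is unavoidable, because (1) is false for the printed rules.

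Two observations shorten the proof. First, the corrector and the predictor are the same construction with different right-hand sides, so one lemma gives positivity and the remainder bound for both. Second, the distance and the radius in the definition of the neighborhood should be estimated together, through their difference $\Phi$. The linear part of the corrector step then makes $\Phi$ negative, with no loss from the shrinking radius. The linear part of the predictor step only rescales $\Phi$. The two remainders are absorbed by a Lipschitz bound. No outside result is needed.

Section 2 fixes the notation and introduces $\Phi$. Section 3 states the algorithm and the estimate for the arc. Section 4 proves the theorem. Section 5 contains the example, which the proof does not use, and Section 6 concludes.

## 2. Preliminaries

Products, quotients, square roots and inequalities of vectors are taken componentwise. We write $e$ for the all-one vector, $\|\cdot\|$ for the Euclidean norm, $v^+=\max\{v,0\}$ and $v^-=\min\{v,0\}$.

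Given $M\in R^{n\times n}$ and $q\in R^n$, the LCP asks for a point $z=(x,s)$ of

$$\mathcal F=\{(x,s)\ge0:\ s=Mx+q\}$$

with $xs=0$. The positive points of $\mathcal F$ form the set $\mathcal F^0$. Throughout, $M$ is a $P_*(\kappa)$-matrix [4], with $\kappa\ge0$. This means that

$$u^Tv\ge-4\kappa\sum_{i:\,u_iv_i>0}u_iv_i\qquad\text{whenever } v=Mu. \tag{2}$$

For $w\in R^n$, let $\mu(w)=e^Tw/n$. The gap of a point $z=(x,s)$ is $\mu(z)=\mu(xs)$. Fix $0<\alpha<1$ and $0<\tau\le\frac14$, and put

$$\mathcal N(\alpha)=\{z\in\mathcal F:\ \|(\tau\mu(z)e-xs)^+\|\le\alpha\tau\mu(z)\}.$$

This closed set consists of the Ai–Zhang neighborhood $\mathcal N^-_{2,\tau}(\alpha)$ and the exact solutions. We use the constants

$$\beta=\alpha\tau,\quad m=(1-\alpha)\tau,\quad K=1+2\kappa,\quad h=\frac{\sqrt{\beta m}}{2K},\quad b=\sqrt{1+\frac{\beta^2}{m}},\quad\gamma=\frac{\beta h}{4b}.$$

Every $z\in\mathcal N(\alpha)$ satisfies $xs\ge m\mu(z)e$. From $\beta+m=\tau\le\frac14$ we get $\sqrt{\beta m}\le\frac18$, and hence

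$$h\le\tfrac1{16},\qquad\beta\sqrt m\le\tfrac1{16},\qquad b\sqrt m=\sqrt{m+\beta^2}\le\tfrac12. \tag{3}$$

The inner neighborhood is $\mathcal N(\bar\alpha)$ with $\bar\alpha=\alpha-\gamma/\tau$, which is exactly the value in [3, Lemma 8]. Define

$$\Phi(w)=\|(\tau\mu(w)e-w)^+\|-\beta\mu(w),\qquad w\in R^n.$$

Then, for $z\in\mathcal F$,

$$z\in\mathcal N(\alpha)\iff\Phi(xs)\le0,\qquad z\in\mathcal N(\bar\alpha)\iff\Phi(xs)\le-\gamma\mu(z). \tag{4}$$

**Lemma 1.** For $w,d\in R^n$ and $\lambda\ge0$, we have $\Phi(\lambda w+d)\le\lambda\Phi(w)+\frac32\|d\|$.

**Proof.** Clearly $\Phi(\lambda w)=\lambda\Phi(w)$. The inequality $\|(u+v)^+\|\le\|u^+\|+\|v\|$, used in the same way in [1], shows that adding $d$ increases $\Phi$ by at most $\|d\|+(\tau\sqrt n+\beta)|\mu(d)|$. Now use $|\mu(d)|\le\|d\|/\sqrt n$ and $\tau+\beta\le\frac12$. □

For $z=(x,s)>0$, define the local norm

$$\|(u,v)\|_z^2=\sum_ix_is_i\Big(\frac{u_i^2}{x_i^2}+\frac{v_i^2}{s_i^2}\Big).$$

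Applying the Cauchy–Schwarz inequality in each coordinate and then to the sum over $i$ gives

$$\|uv'+u'v\|\le\sum_i|u_iv_i'+u_i'v_i|\le\|(u,v)\|_z\|(u',v')\|_z. \tag{5}$$

In particular, $2\|uv\|\le\|(u,v)\|_z^2$. The next estimate is standard (see [2, 4]), and we include its proof.

**Lemma 2.** For $z>0$ and $r\in R^n$, the system $v=Mu$, $su+xv=r$ has a unique solution, and $\|(u,v)\|_z\le\sqrt K\,\|r/\sqrt{xs}\|$.

**Proof.** Let $(u,v)$ be a solution and $\tilde r=r/\sqrt{xs}$. Then $4u_iv_i\le\tilde r_i^2$, so (2) gives $u^Tv\ge-\kappa\|\tilde r\|^2$. Hence $\|(u,v)\|_z^2=\|\tilde r\|^2-2u^Tv\le K\|\tilde r\|^2$. The case $r=0$ shows that the system is nonsingular. □

## 3. Arc-search Corrector-Predictor Algorithm

Given $z\in\mathcal F^0$ and $a\in R^n$, define $\dot z=(\dot x,\dot s)$ and $\ddot z=(\ddot x,\ddot s)$ by

$$\dot s=M\dot x,\quad s\dot x+x\dot s=-a;\qquad\quad\ddot s=M\ddot x,\quad s\ddot x+x\ddot s=-2\dot x\dot s. \tag{6}$$

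The *arc from $z$ with right-hand side $a$* is

$$z(\theta)=(x(\theta),s(\theta))=z-\sin(\theta)\,\dot z+(1-\cos(\theta))\,\ddot z,\qquad 0\le\theta\le\tfrac\pi2.$$

Let $z\in\mathcal N(\alpha)$. We call an angle $\theta$ *admissible* if $z(\theta')\in\mathcal N(\alpha)$ and $\mu(z(\theta'))\le\mu(z)$ for all $\theta'\in[0,\theta]$. The admissible angles form a closed interval containing $0$.

> **Algorithm 1**
>
> **Input:** $\varepsilon>0$, $0<\alpha<1$, $0<\tau\le\frac14$ and $z^0\in\mathcal N(\alpha)$. Set $k=0$.
>
> **while** $\mu_k:=\mu(z^k)>\varepsilon$ **do**
>
> *(corrector step)* Form the arc from $z^k$ with right-hand side
> $$a=(\tau\mu_ke-x^ks^k)^-+\sqrt n\,(\tau\mu_ke-x^ks^k)^+.$$
> Choose any point $\bar z$ of this arc with $\bar z\in\mathcal N(\bar\alpha)$ and $\mu(\bar z)\le\mu_k$.
>
> *(predictor step)* If $\mu(\bar z)=0$, set $z^{k+1}=\bar z$. Otherwise, form the arc from $\bar z$ with right-hand side $a=-\bar x\bar s$, and let $z^{k+1}$ minimize the gap over its admissible angles.
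>
> Set $k\leftarrow k+1$.
>
> **end while**

This differs from the algorithm printed in [3] in two places.

1. In [3], the corrector arc must lie in $\mathcal N(\bar\alpha)$ from $\theta=0$ onwards. This is impossible when $z^k\notin\mathcal N(\bar\alpha)$. We impose the condition only at $\bar z$. Any qualifying angle may be used, including the largest.
2. In [3], the predictor takes the largest admissible angle, while the proof there bounds the gap at a fixed trial angle. The gap need not be monotone along the arc, so that bound does not carry over (see Section 5). Our choice agrees with the printed one whenever the gap decreases over the admissible interval.

The number $\bar\alpha$ depends on $\kappa$, but we shall see that the algorithm can be run without it. It suffices to choose the admissible corrector angle that minimizes $\Phi(x(\theta)s(\theta))$. Minimizing a proximity measure in the corrector and the gap in the predictor follows the approach of [5, 9].

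Dividing $x$, $s$ and $q$ by $\sqrt{\mu(z)}$ rescales both arcs and changes neither $M$ nor the choice of angles. We may therefore assume that $\mu(z)=1$ at the start of each step. The following lemma serves for both steps.

**Lemma 3.** Let $z\in\mathcal N(\alpha)$ with $\mu(z)=1$, and let $\|a/\sqrt{xs}\|\le A$ with $A\ge1$. If $t=\sin(\theta)\le h/A$, then $z(\theta)\in\mathcal F^0$ and

$$x(\theta)s(\theta)=xs+ta+d,\qquad\|d\|\le\tfrac14\beta\sqrt m\,At.$$

**Proof.** Put $\ell=\sqrt{m/K}$, $R=KA/\sqrt m\ge1$ and $\rho=Rt\le\frac12\sqrt\beta\le\frac14$. Lemma 2, (5) and $xs\ge me$ give

$$\|\dot z\|_z\le\ell R,\qquad\|\ddot z\|_z\le\sqrt{K/m}\,\|2\dot x\dot s\|\le\ell R^2.$$

Let $c=1-\cos(\theta)$. Since $t\le\frac1{16}$, we have $c=t^2/(1+\cos(\theta))\le\frac23t^2$. Thus $\|z(\theta)-z\|_z\le\ell(\rho+\rho^2)<\sqrt m$. As $xs\ge me$, each coordinate of $z$ changes by less than its own value. The equation $s=Mx+q$ is preserved by (6), so $z(\theta)\in\mathcal F^0$.

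Expanding $x(\theta)s(\theta)$ with the help of (6) and $t^2-2c=-c^2$, we find

$$d=-c^2\dot x\dot s-tc(\dot x\ddot s+\ddot x\dot s)+c^2\ddot x\ddot s.$$

By (5) and $R\ge1$,

$$\|d\|\le\ell^2(tcR^3+c^2R^4)\le\ell^2\big(\tfrac23\rho^3+\tfrac49\rho^4\big)\le\ell^2\rho^3.$$

Finally, $\ell^2\rho=\sqrt m\,At$ and $\rho^2\le\beta/4$. □

## 4. Analysis of the Algorithm

### 4.1. Analysis of the Corrector Step

The bound on the right-hand side in the next proof is that of [10, Lemma 4]. Inequality (7) takes the place of [10, Lemma 13] and of the lower bound on the gap in [3]. It keeps a factor $\nu$, which cancels the decrease of the radius exactly.

**Lemma 4.** Let $z\in\mathcal N(\alpha)$ with $\mu(z)=1$. On the corrector arc, the angle $\theta_0$ with $\sin(\theta_0)=h/(b\sqrt n)$ is admissible, and $\Phi(x(\theta_0)s(\theta_0))\le-\gamma$.

**Proof.** Put $w=xs$ and $g=(\tau e-w)^+$, so that $\|g\|\le\beta$ and $0\le g\le\tau e$. We have $a_i=\tau-w_i$ if $w_i\ge\tau$, and $a_i=\sqrt n\,g_i$ otherwise. Hence

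$$\|a/\sqrt w\|^2\le e^Tw+n\|g\|^2/m\le nb^2.$$

Let $t=\sin(\theta)\le h/(b\sqrt n)$. Lemma 3 with $A=b\sqrt n$, together with (3), gives $z(\theta)\in\mathcal F^0$ and $\|d\|\le\frac18\beta\sqrt n\,t$.

Let $\nu=\mu(w+ta)$. Since $a=\tau e-w+(\sqrt n-1)g$, we have $-1\le\mu(a)\le\tau-1+\beta\le-\frac12$. Thus $1-t\le\nu\le1-t/2$, and

$$\mu(z(\theta))\le\nu+\|d\|/\sqrt n\le1.$$

The two cases for $a_i$ also show that $w+ta\ge\tau e-(1-\sqrt n\,t)g$. Using $\nu\le1$ and $g\le\tau e$, we obtain

$$\tau\nu e-(w+ta)\le(1-\sqrt n\,t)g-(1-\nu)\tau e\le(\nu-\sqrt n\,t)g. \tag{7}$$

Here $\nu-\sqrt n\,t\ge1-2h>0$. Therefore

$$\Phi(w+ta)\le(\nu-\sqrt n\,t)\beta-\beta\nu=-\beta\sqrt n\,t.$$

By Lemma 1,

$$\Phi(x(\theta)s(\theta))\le\big(-1+\tfrac3{16}\big)\beta\sqrt n\,t\le-\tfrac14\beta\sqrt n\,t.$$

So $\theta_0$ is admissible by (4), and at $\theta_0$ the last bound equals $-\gamma$. □

### 4.2. Analysis of the Predictor Step

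**Lemma 5.** Let $z\in\mathcal N(\bar\alpha)$ with $\mu(z)=1$. On the predictor arc, if $t=\sin(\xi)\le h/\sqrt n$, then $z(\xi)\in\mathcal N(\alpha)$ and $\mu(z(\xi))\le1-\frac{63}{64}t$.

**Proof.** Now $a=-xs$, so Lemma 3 applies with $A=\sqrt n$. It gives $z(\xi)\in\mathcal F^0$ and $x(\xi)s(\xi)=(1-t)xs+d$. By (3),

$$\|d\|\le\tfrac14\beta\sqrt m\,h=\gamma b\sqrt m\le\tfrac12\gamma\qquad\text{and}\qquad\|d\|\le\tfrac1{64}\sqrt n\,t.$$

The first bound, Lemma 1 and (4) give $\Phi(x(\xi)s(\xi))\le-(1-t)\gamma+\frac34\gamma\le0$. The second gives $\mu(z(\xi))\le1-t+\frac1{64}t$. □

**Theorem 1.** Let $M$ be a $P_*(\kappa)$-matrix of order $n\ge1$, and let $0<\alpha<1$, $0<\tau\le\frac14$ and $z^0\in\mathcal N(\alpha)$. Then Algorithm 1 is well defined, its iterates lie in $\mathcal N(\alpha)$, and

$$\mu_{k+1}\le\Big(1-\frac{63}{128}\cdot\frac{\tau\sqrt{\alpha(1-\alpha)}}{(1+2\kappa)\sqrt n}\Big)\mu_k.$$

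In particular, (1) holds. Any admissible corrector angle that minimizes $\Phi(x(\theta)s(\theta))$ is a valid choice, so $\kappa$ need not be known.

**Proof.** Let $z^k\in\mathcal N(\alpha)$ with $\mu_k>0$. By Lemma 4, a point $\bar z$ that minimizes $\Phi$ over the admissible corrector angles satisfies $\mu(\bar z)\le\mu_k$ and $\Phi(\bar x\bar s)\le-\gamma\mu_k\le-\gamma\mu(\bar z)$. By (4), it is a valid choice, so the corrector step can be carried out.

Now let $\bar z$ be any valid choice. If $\mu(\bar z)=0$, there is nothing to prove. Otherwise, Lemma 5 shows that the predictor angle with sine $h/\sqrt n$ is admissible. Hence $z^{k+1}\in\mathcal N(\alpha)$ and

$$\mu_{k+1}\le\Big(1-\frac{63h}{64\sqrt n}\Big)\mu(\bar z)\le\Big(1-\frac{63h}{64\sqrt n}\Big)\mu_k.$$

This is the stated bound. It implies (1), since $63\cdot906=57078>56960=445\cdot128$. □

**Corollary 2.** Under the assumptions of Theorem 1, let $L=\log(\mu_0/\varepsilon)>0$. Algorithm 1 stops after at most

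$$\left\lceil\frac{128(1+2\kappa)\sqrt n\,L}{63\,\tau\sqrt{\alpha(1-\alpha)}}\right\rceil$$

iterations, which is $O((1+\kappa)\sqrt nL)$ for fixed $\alpha$ and $\tau$.

**Proof.** Apply $1-u\le\exp(-u)$ to the factor in Theorem 1. □

**Remark.** One may instead keep the largest-step rule of [3] in the predictor and strengthen its gap test to $\mu(\bar z(\xi))\le(1-\frac{63}{64}\sin(\xi))\mu(\bar z)$. By Lemma 5, the largest step then has $\sin(\xi)\ge h/\sqrt n$, and Theorem 1 holds unchanged.

## 5. An Example

We show that (1) fails for the printed rules of [3], even from a point on the central path, where the printed corrector rule can be applied. In each step, these rules take the largest angle up to which the arc stays in the relevant neighborhood and the gap does not exceed its starting value.

**Proposition 1.** Let $0<\alpha<1$, $0<\tau\le\frac14$ and

$$M=\begin{pmatrix}1&0&0\\ \lambda&1&0\\0&0&1\end{pmatrix},\qquad q=e-Me,\qquad z^0=(e,e).$$

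Then $M$ is a $P_*(\lambda^2/16)$-matrix. For all sufficiently large $\lambda$, the printed rules give $\mu_1=\mu_0$, whatever the value of $\bar\alpha\in(0,\alpha)$.

**Proof.** The first claim follows from $u_2(u_2+\lambda u_1)\ge-\lambda^2u_1^2/4$.

Let $\lambda\to\infty$, and consider arcs from feasible points $z\to(e,e)$ with right-hand sides $a\to-\sigma e$, where $\sigma>0$ is fixed. For $i=1,3$, the systems (6) give $\dot x_i=\dot s_i\to\sigma/2$, and $\ddot x_i=\ddot s_i$ stays bounded. For $i=2$, they then give

$$\frac{\dot x_2}{\lambda}\to-\frac\sigma4,\qquad\frac{\dot s_2}{\lambda}\to\frac\sigma4,\qquad\frac{\ddot x_2}{\lambda^2}\to\frac{\sigma^2}{16},\qquad\frac{\ddot s_2}{\lambda^2}\to\frac{\sigma^2}{16}.$$

Put $\sin(\theta)=4r/(\sigma\lambda)$. Uniformly for $r\in[0,1]$,

$$x(\theta)\to(1,\ 1+r+r^2/2,\ 1),\qquad s(\theta)\to(1,\ 1-r+r^2/2,\ 1),$$

and so $x(\theta)s(\theta)\to(1,\,1+r^4/4,\,1)$. For large $\lambda$, this part of the arc is positive and satisfies $x(\theta)s(\theta)>\tau\mu(z(\theta))e$. It therefore lies in both neighborhoods.

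On the other hand, for each fixed $r\in(0,1]$ the gap tends to $1+r^4/12$, so it eventually exceeds $\mu(z)$. Thus the largest step $\hat\theta$ is determined by the gap test, and its value of $r$ tends to $0$. It follows that $z(\hat\theta)\to(e,e)$ and, by continuity of the gap along the arc, that $\mu(z(\hat\theta))=\mu(z)$ for large $\lambda$.

Apply this first to the corrector step, with $\sigma=1-\tau$, and then to the predictor step, with $\sigma=1$. □

## 6. Conclusions

We proved the contraction estimate and the $O((1+\kappa)\sqrt nL)$ bound of [3] for every $n$ and for the whole parameter range $0<\alpha<1$, $0<\tau\le\frac14$, after correcting the two step-size rules. The argument needs one estimate for the arc and one function describing the neighborhood. Minimizing that function in the corrector step also makes the algorithm independent of $\kappa$.
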